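# Online MAP Inference of Determinantal Point Processes with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the memory needed for online MAP inference of Determinantal Point Processes (DPPs). Vectors of length at most one arrive in arbitrary order, stored vectors cannot be deleted, and we want $k$ vectors of nearly maximum volume, up to an additive error $\eta$. Bhaskara, Karbasi, Lattanzi and Zadimoghaddam obtained the factor $(k+\log(1/\eta))^{O(k)}$ with $O(k^3\log^2k+k\log^2(1/\eta))$ vectors. We obtain the factor $O(\ell)^{k/2}$, where $\ell=\min\{k,1+\log(1/\eta)/k\}$, with $O((k+\log(1/\eta))\log k)$ vectors. More generally, for $\eta\le2^{-k}$ and every factor $\rho\ge(C\ell)^{k/2}$, where $C$ is an absolute constant, the optimal memory is

$$\Theta\left(k+\frac{k\log k}{\log\left(1+\log(\rho/\ell^{k/2})/\log(1/\eta)\right)}\right).$$

The factor $O(\ell)^{k/2}$ is also optimal, up to the constant in its base, for memory $\mathrm{poly}(k)\log(1/\eta)$. Our algorithm is deterministic, and the lower bounds hold for randomized algorithms.

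## 1 Introduction

Summarization and recommendation often call for a small set of items that differ from one another. Determinantal point processes are a standard probabilistic model for such sets [Kulesza and Taskar, 2012]. Given vectors $\mathcal V=\{v_1,\dots,v_n\}$ in $\mathbb R^d$, a DPP selects a subset $T$ with probability proportional to $\mathrm{vol}^2(T)$, the determinant of its Gram matrix. Finding the most likely (MAP) configuration of size $k$ therefore means solving

$$\mathrm{OPT}(\mathcal V)=\max_{T\subseteq\mathcal V,\ |T|=k}\mathrm{vol}(T).$$

Offline, a factor $2^{O(k)}$ is achievable in polynomial time [Nikolov, 2015], and an exponential factor is necessary unless P = NP [Çivril and Magdon-Ismail, 2013].

We study the *online* model of Bhaskara et al. [2020], in which each arriving vector is either stored permanently or lost. With bounded memory and arbitrary real inputs, no purely multiplicative guarantee is possible, so they allow an additive error $\eta$. Their main result (Theorem 3.2 there) has memory independent of $n$. It also bounds the *recourse*, which is the number of times the solution changes. We ask for the best possible dependence on $k$ and $\eta$.

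Throughout, logarithms are natural and

$$\Lambda=k+\log(1/\eta),\qquad \ell=\min\{k,\Lambda/k\}.$$

| | Factor | Stored vectors | Recourse |
|---|---|---|---|
| Bhaskara et al. [2020] | $\Lambda^{O(k)}$ | $O(k^3\log^2k+k\log^2\frac1\eta)$ | $O(\log\frac1\eta+k\log\Lambda)$ |
| Theorem 3.1, $\beta=12$ | $O(\ell)^{k/2}$ | $O(\Lambda\log k)$ | $O(\Lambda/k)$ |
| Theorem 3.1, $\beta=12+\log k$ | $k^{O(k)}$ | $O(k\log k+\log\frac1\eta)$ | $O(1+\frac{\Lambda}{k\log k})$ |

We prove three results.

- (Main contribution) An algorithm, GRADED-DPP, that improves the factor, the memory and the recourse simultaneously. Its factor can be made $O(k)^{k/2}$ for every $\eta$. For $\eta\ge2^{-O(k)}$ it can be made $2^{O(k)}$, as in the offline problem. (See Theorem 3.1.)
- A memory lower bound that matches the algorithm up to a constant along its whole trade-off, for all $\eta\le 2^{-k}$. In particular, the $\log k$ in $O(\Lambda\log k)$ is necessary. (See Theorem 4.1, part 1.)
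- A lower bound of $\Omega(\ell)^{k/2}$ on the factor for memory $\mathrm{poly}(k)\log(1/\eta)$, in the same range of $\eta$. (See Theorem 4.1, part 2.)

### 1.1 Related work

**Submodular maximization.** The log-determinant is submodular, so streaming methods such as that of Badanidiyuru et al. [2014] apply to suitably regularized kernels. They approximate the logarithm of the objective, which does not give a multiplicative guarantee for the volume.

**Coresets.** Indyk et al. [2020] gave composable coresets with the nearly optimal volume factor $\tilde O(k)^{k/2}$. Mahabadi et al. [2019] analyzed local search through *directional height*, the largest distance from the data to a given $(k-1)$-dimensional subspace. The resulting streaming algorithms use memory polynomial in $n$, and Mahabadi et al. [2020] obtain the factor $O(Ck)^{k/2}$ with $n^{O(1/C)}d$ bits.

**Online coresets.** Woodruff and Yasuda [2022] constructed online $\ell_\infty$ subspace embeddings. For polynomially bounded integer inputs, they deduced a $(k\log n)^{O(k)}$ factor in space $\mathrm{poly}(d,\log n)$. Esfandiari et al. [2024] preserve directional heights within a factor $O(\sqrt k\log(n\kappa))$ using $O(k\log^2(n\kappa))$ vectors, where $\kappa$ is a condition number.

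These approaches, like that of Bhaskara et al., preserve all relevant heights within one common factor $\alpha$. Doing so for heights down to $\eta$ takes $\Omega(k\log(1/\eta)/\log(2\alpha))$ vectors: if the standard basis of $\mathbb R^k$ arrives at scales $\eta,2\alpha\eta,(2\alpha)^2\eta,\dots$, every vector must be stored. We avoid the product $k\log(1/\eta)$ by preserving small scales less accurately than large ones.

**Techniques we build on.** Running several regularization scales in parallel, and retaining evicted vectors, both come from Bhaskara et al. [2020]. Determinant potentials for online sampling appear in Cohen et al. [2016]. Local search on sets larger than the target rank was analyzed for experimental design by Madan et al. [2019] and Lau and Zhou [2021]. We follow Indyk et al. [2020] in dominating the optimal vectors by a fractional solution, and Nikolov [2015] in rounding it.

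Our lower bound refines the example of Bhaskara et al. with geometrically growing bases. It also hides a vector among nearly orthogonal ones, as do Agarwal and Sharathkumar [2015] and Indyk et al. [2020].

## 2 Preliminaries

We assume $2\le k\le d$, $0<\eta<1$, and $\|v\|\le1$ for every input vector. Equal vectors at different stream positions count as different elements. An online algorithm does not know the length of the stream, and its solution $\mathcal S$ must consist of stored vectors. The solution is a *$(\rho,\eta)$-approximation* if $\rho\,\mathrm{vol}(\mathcal S)+\eta\ge\mathrm{OPT}(\mathcal V)$. Memory counts stored vectors, and time counts exact arithmetic operations.

For a multiset $A$, let $M_A=\sum_{u\in A}uu^T$. For $M\succeq0$, let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be its eigenvalues, and let $\mathrm{sym}_k(M)$ be their $k$th elementary symmetric polynomial. For weights $w_u\ge0$ with sum $W$, the Cauchy–Binet formula gives

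$$\mathrm{sym}_k\Big(\sum_{u\in A}w_uuu^T\Big)=\sum_{T\subseteq A,\,|T|=k}\mathrm{vol}^2(T)\prod_{u\in T}w_u\ \le\ \Big(\frac{eW}{k}\Big)^k\mathrm{OPT}(A)^2. \tag{1}$$

The inequality holds because the products of weights sum to at most $W^k/k!$.

**Definition 2.1.** *For $\delta\ge0$, the potential of $A$ is $\Phi_\delta(A)=\mathrm{sym}_k(M_A\oplus\delta I_k)$.*

Equivalently, we add $k$ dummy vectors of squared length $\delta$ in new orthogonal directions and sum the squared volumes of all $k$-subsets.

**Lemma 2.2.** *The potential has the following properties.*

1. *$\Phi_\delta(\emptyset)=\delta^k$. If $|A|\le2k$ and $\delta\le1$, then $\Phi_\delta(A)\le(3e)^k$.*
2. *If $|A|>k$, some $u\in A$ has $\Phi_\delta(A-u)\ge(1-k/|A|)\Phi_\delta(A)$.*
3. *Adding a second copy of $v\in A$ gives $\Phi_\delta(A+v)\le2\Phi_\delta(A)$.*

*Proof.* Part 1 follows from (1) with $W\le3k$. For part 2, each $k$-subset avoids a uniformly random $u\in A$ with probability at least $1-k/|A|$. For part 3, subsets containing both copies have volume zero, and those containing only the new copy contribute at most $\Phi_\delta(A)$. □

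Up to sign, $\Phi_\delta(A)$ is a coefficient of the characteristic polynomial of a Gram matrix of order $|A|+k$. For $|A|=O(k)$ it can thus be evaluated in time $O(k^2d)$.

## 3 Online volume maximization

Define

$$\mathrm{mem}(\beta)=k+\frac{k\log k}{\log(1+\beta k/\Lambda)}.$$

Since $\log(1+x)\ge x/(1+x)$, we have $\mathrm{mem}(\beta)=O((k+\Lambda/\beta)\log k)$.

**Theorem 3.1.** *Let $\beta\ge12$ and $\rho=e^{\beta k}\ell^{k/2}$. Algorithm 1 (GRADED-DPP) is deterministic and has these properties.*

1. *After every prefix $\mathcal V$ with $\mathrm{OPT}(\mathcal V)\ge\eta$, its solution satisfies $\rho\,\mathrm{vol}(\mathcal S)\ge\mathrm{OPT}(\mathcal V)$. In particular, it always has a $(\rho,\eta)$-approximation.*
2. *It stores $O(\mathrm{mem}(\beta))$ vectors and never deletes one.*
3. *A step takes time $O(k^2d\log k)$ if the vector is discarded, and $O(\mathrm{mem}(\beta)\,k^3d\log k)$ if it is stored.*
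4. *Its recourse is $O(1+\Lambda/(\beta k))$.*

**Normalization.** If lengths are bounded by $B\ge1$, divide the vectors by $B$ and replace $\eta$ by $\eta/B^k$. Squaring part 1 gives the corresponding guarantee for determinants.

**Remark.** Nonzero volumes of integer vectors are at least 1. For integer entries of magnitude at most $B$, part 1 therefore gives the purely multiplicative factor $O(\min\{k,\log(Bd)\})^{k/2}$ with $O(k\log k\log(Bd))$ stored vectors.

### 3.1 Local search with graded thresholds

Set

$$b=\frac{\beta-8}{2},\qquad a=3+\frac{2\log(1/\eta)}k,\qquad q=\max\{2,b/a\},\qquad J=\lceil\log_qk\rceil.$$

Then $b\ge2$, $\beta/6\le b\le\beta/2$, and $2\Lambda\le ak\le3\Lambda$. For each *level* $j=0,\dots,J-1$, define

$$\tau_j=e^{bq^j},\qquad\gamma_j=e^{-aq^{j+1}},\qquad\delta_j=\frac{\gamma_j}{2^{j+2}\tau_j}. \tag{2}$$

---

**Algorithm 1** Local Search with Graded Thresholds (GRADED-DPP)

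Start with $A_j=S_j=\emptyset$ for all $j$, and write $S=\bigcup_jS_j$. The first $k$ vectors are always stored and form the initial solution $\mathcal S$. Process every arriving vector $v$, including these, as follows.

1. **For** each level $j$ with $\Phi_{\delta_j}(A_j+v)>\tau_j\Phi_{\delta_j}(A_j)$:
   - Store $v$, and add it to $A_j$ and $S_j$.
   - **If** $|A_j|=2k+1$, remove from $A_j$ an element $u$ maximizing $\Phi_{\delta_j}(A_j-u)$. It stays in $S_j$.
2. **If** $S$ has grown and has rank at least $k$:
   - Compute $T\subseteq S$ by Lemma 3.2.
   - **If** $\mathrm{vol}(T)\ge\max\{\eta/\rho,\ e^{bk}\mathrm{vol}(\mathcal S)\}$, set $\mathcal S\leftarrow T$.

---

**Algorithm outline.** Each level has an active set $A_j$ of at most $2k$ vectors. It accepts a vector that raises the potential of this set by more than a factor $\tau_j$. Deeper levels have smaller regularizers and larger thresholds. The solution is extracted from the accepted vectors by the following offline routine, whose factor is of the same order $2^{O(k)}$ as that of Nikolov [2015].

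**Lemma 3.2.** *Given a set $S$ of rank at least $k$, one can find a $k$-subset $T$ with $\mathrm{vol}(T)\ge12^{-k}\mathrm{OPT}(S)$ in time $O(|S|k^3d\log k)$.*

**Why graded thresholds?** Suppose the optimum consists of orthogonal vectors and has volume at least $\eta$. At most $r$ of them can have length below $\eta^{1/r}$, so we can afford to lose a factor $e^{k/r}$ on each of these. Moreover, all scales share the same budget $\log(1/\eta)$, so the total loss over all scales is still $e^{O(k)}$. The analysis extends this accounting to arbitrary vectors.

**Space complexity.** By Lemma 2.2, each acceptance at level $j$ multiplies its potential by at least $\tau_j/2\ge e^{bq^j/2}$. The potential stays between $\delta_j^k$ and $(3e)^k$. Also,

$$\log(3e/\delta_j)=aq^{j+1}+bq^j+\log(3e)+(j+2)\log2\le q^j(aq+3b).$$

Since $aq/b\le1+2a/b$, we obtain

$$|S_j|\le2k(aq/b+3)\le8k+12\Lambda/b\le14\Lambda. \tag{3}$$

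### 3.2 The approximation guarantee

The central step is to show that $S$ contains a good solution.

**Theorem 3.3.** *Whenever $\mathrm{OPT}(\mathcal V)\ge\eta$, we have $\mathrm{OPT}(\mathcal V)\le(100e^b\sqrt\ell)^k\,\mathrm{OPT}(S)$.*

To avoid any dependence on $d$, we fold the tail of the spectrum into the top $k$ eigenvalues. For $1\le i\le k$, define

$$\mu_i(M)=\max\Big\{\lambda_i(M),\ \frac1k\sum_{l>k}\lambda_l(M)\Big\},\qquad c_i=\frac{k}{k-i+1}.$$

Note that $c_i\ge1$ and $\prod_ic_i=k^k/k!\le e^k$.

**Lemma 3.4.** *Every $M\succeq0$ satisfies $\prod_{i=1}^k\mu_i(M)\le\mathrm{sym}_k(M)$.*

The next lemma turns failed acceptance tests into a spectral inequality. Different vectors may have been tested against different active sets.

**Lemma 3.5.** *Let $M\succeq0$, $\delta\ge0$ and $\tau\ge1$. Let $O$ be a set of $k$ vectors, and put $\sigma_i=\lambda_i(M_O)$. Suppose each $v\in O$ has a* witness*, meaning a set $A$ with*

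$$M_A\preceq M,\qquad\Phi_\delta(A)>0,\qquad\Phi_\delta(A+v)\le\tau\Phi_\delta(A).$$

*Then*

$$\sum_{i=1}^k\frac{\sigma_i}{c_i(3\mu_i(M)+\delta)}\le k\tau.$$

*Outline of the proof of Theorem 3.3.* Collect the witnesses of the optimal vectors, and give those from level $j$ weight $2^{-j}$. The result is a fractional solution $M$ of total weight $O(k\ell)$. Lemma 3.5 gives one inequality per level, and we charge each eigenvalue to the first level fine enough to detect it. The assumption $\mathrm{OPT}\ge\eta$ bounds the product of the charged thresholds by $e^{2bk}$. Finally, (1) rounds $M$. Full proofs for this section are in the supplement, Section A. □

## 4 Lower bounds

In this section $d=k$, $\eta\le2^{-k}$, and $E=\log(1/\eta)$. Fix a randomized online algorithm. Assume that on every fixed stream it stores at most $s$ vectors in expectation, and ends with a $(\rho,\eta)$-approximation with probability at least $2/3$. Its running time and auxiliary information are unrestricted.

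**Theorem 4.1.** *Every such algorithm satisfies the following.*

1. *If $\rho\le e^{\beta k}\ell^{k/2}$ with $\beta\ge1$, then $s=\Omega(\mathrm{mem}(\beta))$.*
2. *If $s\le k^DE$ for an integer $D\ge1$, then $\rho\ge(c'\ell)^{k/2}$, where $c'>0$ depends only on $D$.*

Theorem 3.1 and part 1 together give the formula in the abstract.

For $\Sigma\succ0$ of order $h$, write $\mathcal E(\Sigma)=\{w:w^T\Sigma^{-1}w\le1\}$. By Hadamard's inequality, any $h$ vectors in this ellipsoid have volume at most $\sqrt{\det\Sigma}$. We first construct a stream whose useful vectors can be recognized only after they have passed.

**Lemma 4.2.** *For each integer $D\ge1$ there are $C_0\ge1$ and $c_0\in(0,1]$ with the following property. Let $L\in[1,k]$ and $h\in\{1,\dots,k\}$. There is a random stream in the unit ball of $\mathbb R^h$, made of phases of $k^D$ vectors followed by some final vectors, such that:*

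1. *Each phase has one* special *vector. Its position is uniform and independent of the stream up to the end of that phase.*
2. *For every outcome there is $\Sigma\succeq e^{-2C_0L}I$ such that $\mathcal E(\Sigma)$ contains all non-special vectors, while some $h$ vectors of the stream have squared volume at least $(c_0Lh^2/k^2)^h\det\Sigma$.*

Repeating this stream at increasing scales gives a hard continuation of any prefix.

**Lemma 4.3.** *For each integer $D\ge1$ there is $c\in(0,1]$ with the following property. Suppose $s\le k^DE$. Fix a prefix, and a subspace $U$ of dimension $h\ge k/2$. There is a random continuation inside $U$, independent of the algorithm's coins, whose maximum $h$-dimensional volume $V$ is at least $e^{-E/8}$. With probability at least $15/16$, the following holds: any $h$ vectors of $U$, each of which is a stored vector of the continuation or has length at most $e^{-E/(8k)}$, have volume at most $(c\ell)^{-h/2}V$.*

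*Outline of the proof of Theorem 4.1.* Part 2 is Lemma 4.3 with an empty prefix. For part 1, we present scaled copies of the standard basis whose *log-lengths* form a geometric sequence. If the algorithm neglects one copy, we choose at most $\sqrt k$ neglected coordinates and run the hard continuation on the others. The continuation costs the algorithm a factor $\Omega(\ell)^{k/2}$, and the neglected coordinates cost more than its remaining allowance. Full proofs are in the supplement, Section B. □

## 5 Conclusion

We gave an online algorithm for MAP inference whose memory is optimal up to a constant for every factor $\rho\ge(C\ell)^{k/2}$ and every $\eta\le2^{-k}$. The threshold $\Theta(\ell)^{k/2}$ cannot be lowered with memory $\mathrm{poly}(k)\log(1/\eta)$. We have not determined the best constant in its base. For $\eta>2^{-k}$ the algorithm gives a $2^{O(k)}$ factor with $O(k\log k)$ vectors, but we do not prove that this memory is optimal.

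# Supplementary Material

## A Analysis of GRADED-DPP – Full proofs

### A.1 Proof of Theorem 3.1

We first deduce the main theorem from Theorem 3.3 and Lemma 3.2.

*Space.* At most $k+\sum_j|S_j|$ vectors are stored. Let $x=b/a=\Theta(\beta k/\Lambda)$.

- If $x\le2$, then $J=O(\log k)$, and (3) gives $|S_j|=O(k/x)$.
- If $x>2$, then $J\le1+\log k/\log x$, and (3) gives $|S_j|=O(k)$.

In both cases the total is $O(k+k\log k/\log(1+x))=O(\mathrm{mem}(\beta))$.

*Time.* The tests take $O(J)=O(\log k)$ potential evaluations. An accepted vector causes $O(kJ)$ further evaluations and one call to Lemma 3.2.

*Recourse.* The first replacement has volume at least $\eta/\rho$. Each later one gains a factor $e^{bk}$, and volumes are at most 1. So there are at most $1+\log(\rho/\eta)/(bk)$ replacements. Since $k\log\ell\le\Lambda$, we have $\log(\rho/\eta)\le\beta k+2\Lambda$, which gives part 4.

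*Approximation.* Suppose $\mathrm{OPT}(\mathcal V)\ge\eta$. By Theorem 3.3, $S$ has rank at least $k$. The set $T$ computed when $S$ last grew satisfies

$$\mathrm{vol}(T)\ge\frac{\mathrm{OPT}(\mathcal V)}{(1200e^b\sqrt\ell)^k}\ge\frac{e^{bk}\,\mathrm{OPT}(\mathcal V)}{\rho}\ge\frac\eta\rho,$$

because $1200<e^8$ and $\beta=8+2b$. Hence either $T$ was adopted or $\mathrm{vol}(\mathcal S)>e^{-bk}\mathrm{vol}(T)$. Both cases give part 1. □

### A.2 Proof of Lemma 3.4

Let $R=\sum_{l>k}\lambda_l$, and let $p$ be the number of indices $i\le k$ with $\lambda_i\ge R/k$. Choose $k-p$ distinct indices greater than $p$, one at a time. Before each choice, the available eigenvalues sum to at least $R$. Summing over ordered choices gives

$$(k-p)!\ \mathrm{sym}_{k-p}(\lambda_{p+1},\lambda_{p+2},\dots)\ge R^{k-p}.$$

Therefore $\mathrm{sym}_k(M)\ge\lambda_1\cdots\lambda_p\,(R/k)^{k-p}=\prod_i\mu_i(M)$. □

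### A.3 Proof of Lemma 3.5

Write $\mu_i=\mu_i(M)$ and $t^*=\min_ic_i(2\mu_i+\delta)$. Fix $v\in O$ and its witness $A$. Let

$$N=M_A\oplus\delta I_k,\qquad t=\frac{\mathrm{sym}_k(N)}{\mathrm{sym}_{k-1}(N)}>0.$$

**Claim 1.** $v^T(M_A+tI)^{-1}v\le\tau$.

*Proof.* Let $\nu_l$ be the eigenvalues of $N$, and let $x_l$ be the coordinates of $(v,0)$ in a corresponding orthonormal eigenbasis. Let $f_r^{(l)}$ be the $r$th elementary symmetric polynomial of the eigenvalues with $\nu_l$ omitted. Expanding the principal minors of a diagonal matrix plus a rank-one matrix gives

$$\Phi_\delta(A+v)=\Phi_\delta(A)+\sum_lx_l^2f^{(l)}_{k-1}.$$

Fix $l$ and drop the superscript. Then

$$t=\frac{f_k+\nu_lf_{k-1}}{f_{k-1}+\nu_lf_{k-2}}.$$

Newton's inequality $f_kf_{k-2}\le f_{k-1}^2$ implies $f_k\le tf_{k-1}$. Hence $\Phi_\delta(A)=f_k+\nu_lf_{k-1}\le(t+\nu_l)f_{k-1}$. It follows that

$$\tau\ge\frac{\Phi_\delta(A+v)}{\Phi_\delta(A)}\ge\sum_l\frac{x_l^2}{\nu_l+t}=v^T(M_A+tI)^{-1}v.\qquad\square$$

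**Claim 2.** $t\le t^*$.

*Proof.* This estimate is familiar from volume sampling [Guruswami and Sinop, 2012]. Fix $i\le k$, and mark the $i-1$ largest eigenvalues of $M_A$ among those of $N$. Every monomial of $\mathrm{sym}_k(N)$ has at least $k-i+1$ unmarked factors. Thus

$$(k-i+1)\,\mathrm{sym}_k(N)\le\mathrm{sym}_{k-1}(N)\Big(\sum_{l\ge i}\lambda_l(M_A)+k\delta\Big).$$

Since $M_A\preceq M$, we have $\sum_{l\ge i}\lambda_l(M_A)\le(k-i+1)\mu_i+k\mu_i$. So $t\le\mu_i+c_i\mu_i+c_i\delta\le c_i(2\mu_i+\delta)$. □

The two claims and $M_A\preceq M$ give $v^T(M+t^*I)^{-1}v\le\tau$. The matrix in this inequality is the same for all $v\in O$.

For symmetric matrices $X,Y$ of order $d$, the von Neumann trace inequality states that $\mathrm{tr}(XY)\ge\sum_i\lambda_i(X)\lambda_{d-i+1}(Y)$. Summing over $v\in O$, we get

$$k\tau\ge\mathrm{tr}\big(M_O(M+t^*I)^{-1}\big)\ge\sum_{i=1}^k\frac{\sigma_i}{\lambda_i(M)+t^*}.$$

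Finally, $\lambda_i(M)+t^*\le c_i(3\mu_i+\delta)$. □

### A.4 Proof of Theorem 3.3

Let $O$ be an optimal set and $\sigma_i=\lambda_i(M_O)$. Then $\sum_{i\le k}\sigma_i\le k$ and $\prod_{i\le k}\sigma_i=\mathrm{OPT}(\mathcal V)^2\ge\eta^2$.

**A fractional solution.** For each $v\in O$ and each level $j$, define a set $A_{v,j}\subseteq S_j$. If level $j$ rejected $v$, take its active set at that moment. Otherwise take $\{v\}$. In both cases

$$\Phi_{\delta_j}(A_{v,j}+v)\le\tau_j\Phi_{\delta_j}(A_{v,j}),$$

where the second case uses Lemma 2.2(3). The potentials are positive because $\delta_j>0$.

Let $W_j=\bigcup_{v\in O}A_{v,j}$, without repetitions. By (3), $|W_j|\le\min\{2k^2,14\Lambda\}\le14k\ell$. Put

$$M=\sum_j2^{-j}M_{W_j},\qquad\mu_i=\mu_i(M).$$

The total weight is at most $28k\ell$. Lemma 3.4 and (1) give

$$\prod_i\mu_i\le(28e\ell)^k\,\mathrm{OPT}(S)^2. \tag{4}$$

**Combining the levels.** Since $M_{A_{v,j}}\preceq2^jM$, Lemma 3.5 applies with $2^jM$, $\delta_j$ and $\tau_j$. Divide its conclusion by $2^j\tau_j$ and use (2) to get

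$$\sum_i\frac{\sigma_i}{c_i\,(3\cdot4^j\tau_j\mu_i+\gamma_j/4)}\le2^{-j}k. \tag{5}$$

Define

$$z_i=\min\Big\{1,\ \min_j\big(3\cdot4^j\tau_j\mu_i+\gamma_j/4\big)\Big\}.$$

The reciprocal of a minimum of positive numbers is at most the sum of their reciprocals. So (5) and $\sum_i\sigma_i/c_i\le k$ yield $\sum_i\sigma_i/(c_iz_i)\le3k$. By AM–GM and $\prod_ic_i\le e^k$,

$$\mathrm{OPT}(\mathcal V)^2\le(3e)^k\prod_iz_i. \tag{6}$$

In particular,

$$\sum_i\log(1/z_i)\le2\log(1/\eta)+k\log(3e)\le ak. \tag{7}$$

**Charging each index to a level.** All terms in (7) are nonnegative, so $z_i\ge e^{-ak}\ge\gamma_{J-1}$ for every $i$. Let $j_i$ be the least $j$ with $z_i\ge\gamma_j$.

If $j_i\ge1$, then $z_i<\gamma_{j_i-1}=e^{-aq^{j_i}}$. Hence $q^{j_i}\le1+\log(1/z_i)/a$, and this also holds when $j_i=0$. By (7),

$$\sum_iq^{j_i}\le2k. \tag{8}$$

The definitions of $z_i$ and $j_i$ give $z_i\le3\cdot4^{j_i}\tau_{j_i}\mu_i+z_i/4$. Since $j+1\le q^j$,

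$$z_i\le4^{j_i+1}\tau_{j_i}\mu_i\le(4e^b)^{q^{j_i}}\mu_i.$$

Multiply over $i$, and apply (6), (8) and (4):

$$\mathrm{OPT}(\mathcal V)^2\le(3e)^k(4e^b)^{2k}(28e\ell)^k\,\mathrm{OPT}(S)^2.$$

The theorem follows because $3\cdot16\cdot28\,e^2<100^2$. □

### A.5 Proof of Lemma 3.2

Start with the greedy $k$-set $A$, obtained by repeatedly choosing the vector farthest from the span of those already chosen. It has volume at least $\mathrm{OPT}(S)/k!$ [Çivril and Magdon-Ismail, 2009].

While some $v\in S$ satisfies $\Phi_0(A+v)>4\Phi_0(A)$, add it to $A$. Such a $v$ is not already in $A$, by Lemma 2.2(3). Whenever $|A|$ reaches $2k+1$, remove the element that leaves the largest potential. Each iteration at least doubles $\Phi_0(A)$, which is at most $4^k\mathrm{OPT}(S)^2$ when $|A|\le2k$. There are therefore $O(k\log k)$ iterations, each with $O(|S|)$ evaluations.

At termination, apply Lemma 3.5 to an optimal subset of $S$, with $M=M_A$, $\delta=0$ and $\tau=4$. It gives $\sum_i\sigma_i/(c_i\mu_i(M_A))\le12k$. By AM–GM and Lemma 3.4,

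$$\mathrm{OPT}(S)^2\le(12e)^k\Phi_0(A).$$

Now apply Lemma 2.2(2) repeatedly until a $k$-set $T$ remains, using $O(k^2)$ evaluations. Then

$$\mathrm{vol}^2(T)\ge\Phi_0(A)\prod_{m=k+1}^{|A|}\Big(1-\frac km\Big)=\frac{\Phi_0(A)}{\binom{|A|}k}\ge4^{-k}\Phi_0(A).$$

Since $48e<12^2$, the lemma follows. □

## B Lower bounds – Full proofs

### B.1 Nearly orthogonal vectors

We use the polynomial construction of DeVore [2007].

**Claim 3.** *For integers $D\ge1$ and $1\le m\le k$, there is a list of $k^{D+1}$ unit vectors in $\mathbb R^m$ whose pairwise inner products have magnitude at most $8(D+1)\sqrt k/m$.*

*Proof.* For $m<16$ the bound exceeds 1, and any list works. Otherwise let $f$ be the largest power of two with $f^2\le m$, so that $f\ge\sqrt m/2\ge m^{1/4}$. Put $g=\lfloor(D+1)\log k/\log f\rfloor$.

There are $f^{g+1}\ge k^{D+1}$ polynomials of degree at most $g$ over $\mathbb F_f$. Take the normalized indicator vectors of their graphs, which lie in $\mathbb R^{f^2}\subseteq\mathbb R^m$. Distinct polynomials agree in at most $g$ points, so the inner products are at most

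$$\frac gf\le\frac{8(D+1)\log k}{\sqrt m\log m}\le\frac{8(D+1)\sqrt k}{m}.$$

The last step holds because $\log x/\sqrt x$ decreases for $x\ge16$. □

### B.2 Proof of Lemma 4.2

Set $K=24(D+1)$ and $c_0=1/(144K^2)$. We use induction on $h$, with $k$ and $L$ fixed. The induction gives $\Sigma\succeq\xi_h^2I$ for a deterministic number $\xi_h\le1$, which we bound from below at the end.

If $h\le k/L$, use no phases and present the standard basis. Take $\Sigma=I$ and $\xi_h=1$. This suffices because $c_0Lh^2/k^2\le1$.

**The stream.** Suppose $h>k/L$, so that $h\ge2$. Put $m=\lfloor h/2\rfloor\ge h/3$, $p=h-m$ and $\varepsilon=K\sqrt k/h$. By Claim 3 there are lists $Y_1,\dots,Y_p$, each of $k^D$ unit vectors in $\mathbb R^m$, such that any two different entries, from the same list or not, have inner product at most $\varepsilon$ in magnitude.

Choose entries $y_t\in Y_t$ independently and uniformly. Define

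$$B_t=\sum_{r\le t}e_ry_r^T\in\mathbb R^{p\times m},\qquad\alpha_t=\frac{\xi_m\,e^{-(p-t)L/k}}{\sqrt{1+p\varepsilon^2}}.$$

Phase $t$ presents the vectors

$$w_{t,y}=\alpha_t(-B_{t-1}y,\ y)\in\mathbb R^p\oplus\mathbb R^m,\qquad y\in Y_t.$$

Its special vector is $w_{t,y_t}$. The first $t$ phases do not depend on the choice of $y_t$, as property 1 requires. Also, $\|w_{t,y}\|\le\alpha_t\sqrt{1+p\varepsilon^2}\le\xi_m$.

Let $P=(I_p\ \ B_p)$, and let the columns of $Q\in\mathbb R^{h\times m}$ be an orthonormal basis of $\ker P$. After phase $p$, present an independent copy of the $m$-dimensional stream, mapped by $Q$. Its phases also satisfy property 1. Let $\Sigma'\succeq\xi_m^2I$ be its matrix and $V'$ its maximum $m$-dimensional volume.

**The ellipsoid.** Define the square matrix $F$ by $Fw=(Pw,Q^Tw)$. Since $PQ=0$, we have $FF^T=PP^T\oplus I_m$. The matrix $PP^T=I+B_pB_p^T$ is positive definite with all diagonal entries equal to 2. In particular, $F$ is invertible. Set

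$$\kappa=\frac{2k\varepsilon^2}{L}=\frac{2K^2k^2}{Lh^2}\ge\frac1L,\qquad\Delta=\kappa\,\mathrm{diag}(\alpha_1^2,\dots,\alpha_p^2),\qquad\xi_h=\frac{\alpha_1}{\sqrt L},$$

and define $\Sigma$ by

$$F\Sigma F^T=(2\Delta+\xi_h^2PP^T)\oplus2\Sigma'. \tag{9}$$

As $\xi_h\le\xi_m$, the right side dominates $\xi_h^2FF^T$. Hence $\Sigma\succeq\xi_h^2I$.

We next check that $\mathcal E(\Sigma)$ contains the non-special vectors. By construction,

$$Pw_{t,y}=\alpha_t\sum_{r\ge t}\langle y_r,y\rangle e_r. \tag{10}$$

If $w=w_{t,y}$ is not special, all these inner products have magnitude at most $\varepsilon$. Since $1-e^{-2x}\ge x/2$ on $[0,1]$,

$$(Pw)^T\Delta^{-1}(Pw)\le\frac{\varepsilon^2}{\kappa}\sum_{i\ge0}e^{-2iL/k}\le1.$$

Also $\|Q^Tw\|\le\xi_m$, so $Q^Tw\in\mathcal E(\Sigma')$. By (9), $w^T\Sigma^{-1}w\le\frac12+\frac12=1$.

A non-special vector of the recursive stream has the form $Qw'$ with $w'\in\mathcal E(\Sigma')$. Since $FQw'=(0,w')$, it also lies in $\mathcal E(\Sigma)$.

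**The volume.** Take the $p$ special vectors $w_{t,y_t}$ together with an optimal $m$-set of the recursive stream, and let $V$ be their volume. Their images under $F$ form a block triangular matrix. By (10), its first block is triangular with diagonal $\alpha_1,\dots,\alpha_p$. Thus

$$|\det F|\,V=V'\prod_t\alpha_t.$$

Since $\xi_h^2\le\kappa\alpha_t^2$, the $t$th diagonal entry of the first block in (9) is at most $4\kappa\alpha_t^2$. Hadamard's inequality gives

$$(\det F)^2\det\Sigma\le(4\kappa)^p\,2^m\det\Sigma'\prod_t\alpha_t^2.$$

Write $x=Lh^2/k^2$, so that $4\kappa=8K^2/x$. By induction and $m\ge h/3$, we have $V'^2/\det\Sigma'\ge(c_0x/9)^m$. Therefore

$$\frac{V^2}{\det\Sigma}\ge\Big(\frac{c_0x}{18}\Big)^m\Big(\frac{x}{8K^2}\Big)^p=(c_0x)^h\,18^{p-m}\ge(c_0x)^h.$$

**The radius.** Since $h>k/L$, we have $p\varepsilon^2\le K^2L$. Hence $\log(\xi_m/\xi_h)\le pL/k+\log(2KL)$. The recursion has at most $1+\log_2L$ steps, and their values of $p$ sum to at most $k$. Consequently

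$$\log(1/\xi_h)\le L+(1+\log_2L)\log(2KL)\le C_0L$$

for a constant $C_0\ge1$ depending only on $D$. □

### B.3 Proof of Lemma 4.3

Take $C_0$ and $c_0$ from Lemma 4.2 with $D+6$ in place of $D$, and set $c=c_0/(80C_0)$. If $c\ell\le1$, an orthonormal basis of $U$ is a valid continuation.

Otherwise let $L=\ell/(20C_0)\in[1,k]$ and $\xi=e^{-C_0L}=e^{-\ell/20}$. Since $h\ge k/2$, we have $c_0Lh^2/k^2\ge c\ell$. Put $G=\lfloor5E/(2k\ell)\rfloor$. The assumption $E\ge k\log2$ gives $k\ell\le\Lambda\le5E/2$. Hence

$$G\ge1,\qquad G\ge E/k^2,\qquad\xi^G\ge e^{-E/(8k)}.$$

After the prefix, present $G$ independent copies of the stream of Lemma 4.2 inside $U$, scaled in turn by $\xi^{G-1},\dots,\xi,1$. For some copy, the expected number of vectors stored from it is at most $s/G\le k^{D+2}$. Fix the index of such a copy, call its scale $z$, and end the continuation there. This does not affect the algorithm's earlier decisions.

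The special position of a phase is independent of the algorithm's decisions during that phase. So the probability that any special vector of the last copy is stored is at most $k^{D+2}/k^{D+6}\le1/16$.

Suppose none is stored, and let $\Sigma$ be the matrix of the last copy before scaling. The ellipsoid $\mathcal E(z^2\Sigma)$ contains all stored vectors of that copy. It also contains the ball of radius $z\xi$ in $U$. That ball contains all earlier copies and, since $z\xi\ge\xi^G$, all vectors of $U$ of length at most $e^{-E/(8k)}$. Any $h$ of these vectors thus have volume at most

$$z^h\sqrt{\det\Sigma}\le(c\ell)^{-h/2}V.$$

Finally, since $c\ell>1$, every outcome satisfies $V\ge z^h\sqrt{\det\Sigma}\ge(z\xi)^h\ge e^{-E/8}$. □

### B.4 Proof of Theorem 4.1

The success probability remains at least $2/3$ on a random stream that is independent of the algorithm's coins. When $\mathrm{OPT}\ge2\eta$, success implies

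$$2\rho\,\mathrm{vol}(\mathcal S)\ge\mathrm{OPT}. \tag{11}$$

We also note that $e^{-3E/8}\ge2\eta$, because $E\ge2\log2$.

**Part 2.** Apply Lemma 4.3 with an empty prefix and $U=\mathbb R^k$. With positive probability, its conclusion and (11) both hold. Hence $2\rho\ge(c\ell)^{k/2}$, and we may take $c'=c/2$.

**Part 1.** Since $\mathrm{mem}(\beta)=O(\Lambda\log k)=O(kE)$, we may assume $s\le kE$. Let $c$ be the constant of Lemma 4.3 for $D=1$, and put

$$\theta=\big(32+8\log(e/c)\big)\frac{\beta k}{E},\qquad x_t=(1+\theta)^t,\qquad g_t=e^{-E/(4x_t)}.$$

Let $T$ be the largest integer with $x_T\le\sqrt k$. For $t=0,\dots,T$ in order, present the group $g_te_1,\dots,g_te_k$. Set $g_{-1}=0$.

**Claim 4.** *The algorithm stores at least $k/4$ vectors of each group in expectation.*

*Proof.* Suppose this fails for group $t$. Let $r=\lfloor x_t\rfloor$, so that $x_t/2\le r\le\min\{\sqrt k,k/2\}$. Let $R$ consist of the $r$ indices $i$ for which $g_te_i$ is least likely to be stored. At most $r/4$ of these vectors are stored in expectation. By Markov's inequality, with probability at least $1/2$, at most $r/2$ of them are stored.

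End the prefix after group $t$, and apply Lemma 4.3 with $U=\mathrm{span}\{e_i:i\notin R\}$ and $h=k-r$. The resulting stream satisfies

$$\mathrm{OPT}\ge g_t^rV\ge e^{-E/4}e^{-E/8}\ge2\eta.$$

Every vector of this stream lies in $U$ or on an axis indexed by $R$. A solution of positive volume therefore has one vector on each of these axes and $h$ vectors in $U$. All prefix vectors have length at most $g_t\le e^{-E/(8k)}$, so Lemma 4.3 covers those that lie in $U$. With probability at least $1/2-1/16>1/3$, we thus have

$$\mathrm{vol}(\mathcal S)\le g_t^r\Big(\frac{g_{t-1}}{g_t}\Big)^{r/2}(c\ell)^{-h/2}V.$$

We bound the two losses separately. For $t\ge1$ we have $g_{t-1}/g_t=e^{-\theta E/(4x_t)}$, and so

$$(g_{t-1}/g_t)^{r/2}\le e^{-\theta E/16}\le e^{-2\beta k}(c/e)^{k/2}.$$

This bound also holds for $t=0$. Next, $r\log\ell\le\sqrt k\log k\le k$ gives

$$(c\ell)^{-h/2}\le(e/c)^{k/2}\ell^{-k/2}.$$

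Combining these bounds, with probability greater than $1/3$,

$$\mathrm{vol}(\mathcal S)\le e^{-2\beta k}\ell^{-k/2}\,\mathrm{OPT}<\frac{\mathrm{OPT}}{2\rho}.$$

This contradicts the fact that (11) holds with probability at least $2/3$. □

Stored vectors are never deleted, so summing Claim 4 over the groups gives

$$s\ge\frac k4(T+1)\ge\frac k4\max\Big\{1,\ \frac{\log k}{2\log(1+\theta)}\Big\}.$$

Since $\Lambda\le5E/2$, we have $\theta\le C_1\beta k/\Lambda$ for an absolute constant $C_1\ge1$. Hence $\log(1+\theta)\le C_1\log(1+\beta k/\Lambda)$, and $s=\Omega(\mathrm{mem}(\beta))$. □
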